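\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}
\title{Velocity-free Attitude Synchronization Using\\ a Single Unknown Moving Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Velocity-free attitude synchronization schemes obtain their damping from references that are fixed in inertial space. This paper shows that such references are not needed. We consider nonplanar rigid bodies of unknown inertia that share a clock, communicate along a rooted spanning tree, and measure common directions whose inertial motion is unknown. The directions are persistently exciting and have three bounded derivatives, the third being H\"older continuous with exponent $\alpha\in(0,1]$. One moving direction is enough. A square-wave torque turns each body into its own rate gyro. With noise-free samples taken at an increasing rate, arbitrarily small torques then bring the network to a common constant inertial attitude, or to a prescribed one, from every initial condition. If samples are at least $h$ apart and carry noise of size $\delta$, with $h$ and $\delta$ small, the error from bounded initial rates is reduced to order $h^{\alpha}+\delta^{\alpha/(3+\alpha)}$. For a spherical body that relies on its own measurements, this order is optimal among controllers with bounded torques and transients, and rest cannot be guaranteed if the third derivative is merely bounded.
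\end{abstract}

\section{Introduction}
To synchronize at a constant attitude, a network of rigid bodies must remove both its relative attitude errors and its rotation with respect to inertial space. The first task calls for comparisons between neighbors. The second is normally entrusted to rate gyros or to sensors that observe an inertially fixed reference.

Velocity-free designs take the latter route. The auxiliary system of \cite{tayebi2008} generates damping from the absolute attitude, and it was carried over to networks in \cite{abdessameud2009}. In \cite{tayebi2013}, the attitude was replaced by body-frame measurements of fixed vectors. The global hybrid synchronization laws of \cite{boughellaba2025global} use either gyros or absolute attitudes. The vector-based laws of \cite{boughellaba2025vector} allow the fixed vectors to be unknown, but use gyros. Recently, Afshari, Boughellaba and Tayebi \cite{afshari2026} obtained almost-global leaderless and leader--follower synchronization on undirected trees without gyros, assuming at least two known, constant, non-collinear inertial vectors.

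Many measurable directions are neither known nor constant. Examples are the magnetic field along an unmodeled orbit and the line of sight to a distant maneuvering object. An agent that sees such a direction move does not know whether the direction or its own body is turning. The existing results of which we are aware avoid this ambiguity. Persistently exciting directions are used in \cite{trumpf2012} with a gyro and a known reference, and in \cite{sarlette2012} with the angular velocity as the control input. The single-vector rate observer of \cite{magnis2016} uses a constant reference and the inertia matrix. The magnetometer-based rate estimators of \cite{psiaki2003,tortora2004} need no field model, but rely on the field being nearly fixed between samples.

In this paper, we resolve the ambiguity by means of the control torque. When the torque jumps, the third derivative of a measured direction jumps by an amount that contains a Coriolis term. This term depends on the inertial angular velocity $\omega$ of the body, and not on the motion of the direction. A square wave and a fourth difference isolate it, and return $\Gamma\omega$ for a positive definite matrix $\Gamma$, with no knowledge of the inertia. Under the smoothness, excitation, nonplanarity and graph assumptions of Section~\ref{sec:problem}, this leads to three results.
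\begin{enumerate}
\item With noise-free samples and an increasing sampling rate, the leaderless and leader--follower objectives of \cite{afshari2026} are reached from every initial condition, under any torque bound, using as little as one unknown moving vector (Theorems~\ref{th:leaderless} and~\ref{th:leader}). One version of the law needs no tuning. Another converges exponentially.
\item With a fixed sampling period and bounded noise, the law converges exponentially, from bounded initial rates, to a residual set of explicit order (Theorem~\ref{th:fixed}).
\item For a spherical body that receives no data from other agents, this order cannot be improved. Exact rest then requires an unbounded sampling rate and more than three bounded derivatives of the reference (Theorem~\ref{th:lower}).
\end{enumerate}

Sensing rotation through the response to a forced vibration is the principle of Coriolis vibratory gyroscopes. The general idea of creating a virtual output by high-frequency injection is developed in \cite{combes2016}. We estimate relative attitudes with Wahba's criterion \cite{wahba1965}, and the lower bound is an indistinguishability argument of the kind used for differentiators \cite{levant2003}. The proposed laws are time-varying and discontinuous, so their global convergence does not conflict with the obstruction in \cite{bhat2000}.

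\section{Preliminaries}
\subsection{Communication Graph}
The agents form the vertex set $\mathcal V=\{1,\dots,N\}$ of a directed graph $\mathcal G=(\mathcal V,\mathcal E)$, in which $(j,i)\in\mathcal E$ means that agent $i$ receives the measurements of agent $j$. A spanning tree rooted at agent~1 assigns to each $i\ne1$ a parent $p(i)$, with $(p(i),i)\in\mathcal E$, so that every chain of parents ends at agent~1. A connected undirected graph has such a tree for any choice of the root.

\subsection{Notations and Attitude Representation}
The symbol $\|\cdot\|$ stands for the Euclidean norm or the induced matrix norm, and $\|\cdot\|_F$ for the Frobenius norm. The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$, and $x^\times y=x\times y$. The map $\sat(x):=x/\max\{1,\|x\|\}$ is odd and $1$-Lipschitz. For a symmetric invertible $J\in\mathbb R^{3\times3}$,
\begin{align}
J(x\times y)+(Jx)\times y+x\times(Jy)&=\tr(J)\,x\times y,\label{eq:id1}\\
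(Jx)\times(Jy)&=\det(J)\,J^{-1}(x\times y),\label{eq:id2}
\end{align}
as one checks on an eigenbasis of $J$.

Attitudes are elements of $SO(3)$. The rotation angle of $X^\top Y$, denoted by $\dist(X,Y)\in[0,\pi]$, is a bi-invariant metric, and
\begin{equation}\label{eq:metric}
\|X-Y\|=\tfrac1{\sqrt2}\|X-Y\|_F=2\sin\tfrac{\dist(X,Y)}2,\qquad
\dist(\exp x^\times,\exp y^\times)\le\|x-y\|.
\end{equation}
The inequality holds because the differential of $x\mapsto\exp x^\times$ has singular values $1$ and $2|\sin(\|x\|/2)|/\|x\|\le1$. We write $\log X$ for a vector $\xi$ with $\exp\xi^\times=X$ and $\|\xi\|=\dist(I_3,X)$, with either choice allowed at angle $\pi$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Problem Formulation}\label{sec:problem}
\subsection{Rigid-Body Dynamics and Vector Measurements}
Agent $i$ has attitude $R_i$ relative to an inertial frame, body-frame angular velocity $\omega_i$ and constant inertia $J_i=J_i^\top\succ0$. It obeys
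\begin{equation}\label{eq:dyn}
\dot R_i=R_i\omega_i^\times,\qquad J_i\dot\omega_i=(J_i\omega_i)\times\omega_i+\tau_i,\qquad\|\tau_i\|\le u,
\end{equation}
where $u>0$ is given. Its only sensor readings are
\begin{equation}\label{eq:meas}
y_i^\ell(t)=R_i(t)^\top a_\ell(t)+n_i^\ell(t),\qquad\|n_i^\ell(t)\|\le\delta\le1,\qquad\ell=1,\dots,m,
\end{equation}
where $m\ge1$ and the $a_\ell(t)$ are unit vectors. No agent knows the functions $a_\ell$ or any of the matrices $J_i$.

\begin{assumption}\label{as:smooth}
There are $M>0$ and $\alpha\in(0,1]$ such that each $a_\ell$ is $C^3$ on $[0,\infty)$, $\|a_\ell^{(k)}\|\le M$ for $k=1,2,3$, and $\|a_\ell^{(3)}(t)-a_\ell^{(3)}(s)\|\le M|t-s|^\alpha$ whenever $|t-s|\le1$.
\end{assumption}
\begin{assumption}\label{as:pe}
There are $T,\mu>0$ such that $\int_t^{t+T}\sum_{\ell}\|x\times a_\ell(s)\|^2ds\ge\mu$ for every $t\ge0$ and every unit vector $x$.
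\end{assumption}
\begin{assumption}\label{as:body}
The bodies are nonplanar, that is, $\tr(J_i)I_3-2J_i\succ0$ for all $i$.
\end{assumption}
\begin{assumption}\label{as:graph}
The graph $\mathcal G$ has a spanning tree rooted at agent~1, each agent knows its parent, and the agents share a clock.
\end{assumption}

Assumptions~\ref{as:smooth}--\ref{as:pe} hold for the constant non-collinear vectors of \cite{afshari2026}. They also hold for the single vector $a_1(t)=[\cos\kappa t,\ \sin\kappa t,\ 0]^\top$ with any $\kappa\neq0$. Some excitation is necessary: if all the $a_\ell$ stay on one fixed line, turning one agent about that line changes no measurement. For a body with mass distribution $\mathfrak m$, one has $\tr(J)I_3-2J=2\int rr^\top d\mathfrak m(r)$, so Assumption~\ref{as:body} only excludes bodies whose mass lies in a plane. It implies that the symmetric matrix
\begin{equation}\label{eq:Gamma}
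\Gamma_i:=\frac{J_i\,(\tr(J_i)I_3-2J_i)}{\det J_i}
\end{equation}
is positive definite. This matrix is used only in the analysis.

\subsection{Control Objectives}
\noindent\textbf{Problem 1 (Leaderless synchronization):} For $\delta=0$, design distributed torques such that, for every initial condition, $\omega_i(t)\to0$ and $R_i(t)\to R_\infty$ for all $i$, where $R_\infty\in SO(3)$ is constant and is not prescribed.

\medskip
\noindent\textbf{Problem 2 (Leader--follower synchronization):} Let $R_d\in SO(3)$ be constant, and let agent~1 alone receive the signals $y_0^\ell$ given by \eqref{eq:meas} with $R_0:=R_d$. Solve Problem~1 with $R_\infty=R_d$.

\begin{remark}\label{rem:quiet}
We ask for convergence, and not for Lyapunov stability, because a law that solves Problem~1 cannot remain idle at rest. Suppose that $J_i=I_3$ and that constant attitudes $R_i$ with zero torques form a closed-loop solution for the reference $(a_\ell)$. Let $G(t)=\exp(tv^\times)$. The torque-free motions $G(t)R_i$ produce the same measurements under the reference $(Ga_\ell)$, which satisfies Assumptions~\ref{as:smooth}--\ref{as:pe} for small $v\ne0$. They are therefore closed-loop solutions that spin forever. This applies in particular to the leaderless law of \cite{afshari2026}.
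\end{remark}

\section{Preliminary Results}
The first two lemmas concern one agent and one direction. We drop the indices and write $a=a_1$, $b=R^\top a$ and $y=y^1$. The jump of a function $f$ at a given instant is denoted by $[f]$.

\begin{lemma}\label{lem:jump}
Let $a$ be $C^3$ and let $\tau$ be piecewise constant. Then $b$ is $C^1$ and, at each switching instant,
\begin{equation}\label{eq:jump}
[\ddot b]=b\times J^{-1}[\tau],\qquad
[b^{(3)}]=3\,\dot b\times J^{-1}[\tau]+b\times([\tau]\times\Gamma\omega).
\end{equation}
\end{lemma}
\begin{proof}
Put $w:=[\dot\omega]=J^{-1}[\tau]$ and $q:=R^\top\dot a$. Then $\dot b=b\times\omega+q$ and $\dot q=q\times\omega+R^\top\ddot a$ are continuous, so $[\ddot b]=b\times w$ and $[\ddot q]=q\times w$. Differentiating $\dot b$ twice and substituting $q=\dot b-b\times\omega$ gives
\begin{align*}
[b^{(3)}]&=(b\times w)\times\omega+2\dot b\times w+b\times[\ddot\omega]+(\dot b-b\times\omega)\times w\\
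&=3\dot b\times w+b\times\big([\ddot\omega]+w\times\omega\big),
\end{align*}
where the second line uses the Jacobi identity. Euler's equation yields $J[\ddot\omega]=(Jw)\times\omega-w\times J\omega$. Hence, by \eqref{eq:id1},
\[
J\big([\ddot\omega]+w\times\omega\big)=w\times(\tr(J)I_3-2J)\omega .
\]
Multiplying by $J^{-1}$ and using \eqref{eq:id2} gives $[\ddot\omega]+w\times\omega=[\tau]\times\Gamma\omega$.
\end{proof}

The last term in \eqref{eq:jump} is the Coriolis term. The terms containing the unknown matrix $J^{-1}$ will be canceled by the choice of waveform. A \emph{frame} with sampling period $h\le1/12$ is an interval $[s,s+12h)$. On a frame, define the probe of amplitude $\varepsilon$ by
\begin{equation}\label{eq:probe}
\tau^{\rm pr}(t):=(-1)^j\varepsilon\,e_{1+\lfloor j/4\rfloor},\qquad t\in[s+jh,s+(j+1)h),\quad j=0,\dots,11 .
\end{equation}
At the end of the frame, the agent computes a matrix $\hat Y$ and a vector $\hat g$ from
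\begin{equation}\label{eq:est}
\hat Ye_k:=\frac{3}{2\varepsilon h^3}\sum_{j=0}^4(-1)^j\binom4j\,y\big(s+(4k-4+j)h\big),\qquad
\hat g:=\tfrac12\tr(\hat Y)\,y(s)-\hat Yy(s),
\end{equation}
where $k=1,2,3$.

\begin{lemma}\label{lem:gyro}
Let Assumption~\ref{as:smooth} hold, let $0<\varepsilon\le u$, and let $\tau-\tau^{\rm pr}$ be constant on the frame. If $t\in[s+12h,s+24h]$ and $\|\omega\|\le W$ on $[s,t]$, then
\begin{equation}\label{eq:gyro}
\|\hat g-\Gamma\omega(t)\|\le C(1+W)^4\,\frac{h^\alpha+\delta h^{-3}}{\varepsilon},
\end{equation}
where $C$ depends only on $J$, $u$ and $M$.
\end{lemma}
\begin{proof}
On the frame, $\|\dot b\|\le C(1+W)$ and $\|\ddot b\|+\|\dot\omega\|\le C(1+W)^2$. Between switches, $b^{(3)}$ is linear in $R^\top a,\dots,R^\top a^{(3)}$, with coefficients that are polynomials of degree at most three in $(\omega,\tau)$. Its oscillation over one sampling interval is therefore at most $C(1+W)^4h^\alpha$.

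Fix $k$, put $s_j:=s+(4k-4+j)h$, and let $\Delta^4f:=\sum_{j=0}^4(-1)^j\binom4jf(s_j)$. For $j=1,2,3$, let $P_j$ and $Q_j$ be the jumps of $\ddot b$ and $b^{(3)}$ at $s_j$. The function
\[
f(r):=b(r)-\sum_{j=1}^3\Big(\tfrac12(r-s_j)_+^2P_j+\tfrac16(r-s_j)_+^3Q_j\Big)
\]
is $C^3$ on $[s_0,s_4]$, and the oscillation of $f^{(3)}$ there is at most $C(1+W)^4h^\alpha$. Since $h^{-3}\Delta^4f$ is the difference of two averages of $f^{(3)}$, we have $\|\Delta^4f\|\le C(1+W)^4h^{3+\alpha}$. Evaluating $\Delta^4$ on the truncated powers gives
\begin{equation}\label{eq:fourth}
\Delta^4b=\tfrac{h^2}2(P_3-P_1)+\tfrac{h^3}6(Q_1+4Q_2+Q_3)+\Delta^4f .
\end{equation}
The torque jump at $s_j$ is $2(-1)^j\varepsilon e_k$. Put $g:=\Gamma\omega(s)$. By Lemma~\ref{lem:jump}, up to errors of norm at most $C(1+W)^2\varepsilon h^4$,
\begin{align*}
\tfrac{h^2}2(P_3-P_1)&=-2\varepsilon h^3\,\dot b(s)\times J^{-1}e_k,\\
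\tfrac{h^3}6(Q_1+4Q_2+Q_3)&=2\varepsilon h^3\,\dot b(s)\times J^{-1}e_k+\tfrac23\varepsilon h^3\,b(s)\times(e_k\times g).
\end{align*}
The terms in $J^{-1}$ cancel in \eqref{eq:fourth}. Moreover, $b(s)\times(e_k\times g)=Ye_k$ for
\[
Y:=(b(s)^\top g)I_3-g\,b(s)^\top ,
\]
and the noise changes a fourth difference by at most $16\delta$. Thus $\|\hat Y-Y\|$ satisfies a bound of the form \eqref{eq:gyro}. Since $\|b(s)\|=1$, one has $\tr Y=2b(s)^\top g$ and $\frac12\tr(Y)b(s)-Yb(s)=g$. Consequently $\|\hat g-g\|\le C\|\hat Y-Y\|+CW\delta$. Finally, $\|g-\Gamma\omega(t)\|\le C(1+W)^2h$, and \eqref{eq:gyro} follows.
\end{proof}

The next lemma is a standard perturbation bound for Wahba's problem.

\begin{lemma}\label{lem:wahba}
Let $H=H^\top$ satisfy $\tr(H)I_3-H\succeq\mu'I_3$ with $\mu'>0$, let $P,Q\in SO(3)$, and let $\hat X$ maximize $\tr(B^\top X)$ over $SO(3)$. Then $\dist(\hat X,P^\top Q)\le\sqrt2\,\pi\|B-P^\top HQ\|_F/\mu'$.
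\end{lemma}
\begin{proof}
Put $B_0:=P^\top HQ$, $X_0:=P^\top Q$ and $\phi:=\dist(\hat X,X_0)$. The matrix $P\hat XQ^\top$ is a rotation by $\phi$ about some unit vector $x$. Rodrigues' formula gives
\[
\tr\big(B_0^\top(X_0-\hat X)\big)=(1-\cos\phi)\,x^\top(\tr(H)I_3-H)x\ge2\mu'\sin^2\tfrac\phi2 .
\]
By optimality of $\hat X$, the left-hand side is at most $\tr((B_0-B)^\top(X_0-\hat X))\le2\sqrt2\,\|B-B_0\|_F\sin\frac\phi2$. The claim follows from $\phi\le\pi\sin\frac\phi2$.
\end{proof}

\section{Velocity-free Leaderless Attitude Synchronization}\label{sec:leaderless}
Time is divided into \emph{stages} $[t_n,t_{n+1})$, $n\ge1$, with $t_1=0$. Stage $n$ has length $L_n$ and consists of a whole number of frames, each with sampling period $h_n$ and probe amplitude $\varepsilon_n\le u/2$. The sequences $h_n$ and $\varepsilon_n$ are nonincreasing. Let $\mathcal T_n$ be the set of sampling instants in stage $n$.

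At the end of stage $n$, an agent $i$ that has a parent computes
\begin{equation}\label{eq:B}
B_{i,n+1}:=\sum_{t\in\mathcal T_n}h_ne^{t-t_{n+1}}\sum_{\ell=1}^my_i^\ell(t)\,y_{p(i)}^\ell(t)^\top .
\end{equation}
It selects any maximizer $\hat X_{i,n+1}\in SO(3)$ of $\tr(B_{i,n+1}^\top X)$ and sets $\xi_{i,n+1}:=\log\hat X_{i,n+1}$. Initially, $\hat X_{i,1}=I_3$ and $\xi_{i,1}=0$. An agent without a parent uses $\xi_{i,n}=0$ for all $n$. In stage $n$, the proposed torque is
\begin{equation}\label{eq:law}
\tau_i(t)=\frac u2\,\sat\Big(\frac{\xi_{i,n}}{L_n^2}-\hat g_i\Big)+\tau^{\rm pr}(t),
\end{equation}
where $\hat g_i$ is the output of \eqref{eq:est} on the preceding frame, and $\hat g_i=0$ on the first frame. Clearly $\|\tau_i\|\le u$, and only the raw measurements \eqref{eq:meas} are transmitted.

For the analysis, we remove the velocity ripple caused by the probe. Let
\[
\nu_i(t):=\omega_i(t)-J_i^{-1}\int_0^t\tau^{\rm pr}(s)\,ds,\qquad z_i:=(\nu_i^\top J_i\nu_i)^{1/2}.
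\]
In stage $n$ one has $\|\omega_i-\nu_i\|\le C\varepsilon_nh_n$. Define $d_i$ by
\begin{equation}\label{eq:nu}
J_i\dot\nu_i=(J_i\nu_i)\times\nu_i+\frac u2\sat\big(L_n^{-2}\xi_{i,n}-\Gamma_i\nu_i\big)+d_i .
\end{equation}
Then $\|d_i\|\le\|(J_i\omega_i)\times\omega_i-(J_i\nu_i)\times\nu_i\|+\frac u2\|\hat g_i-\Gamma_i\nu_i\|$. By Lemma~\ref{lem:gyro}, at any time $t$ after the first frame,
\begin{equation}\label{eq:d}
\delta+\|d_i(t)\|+\|\omega_i(t)-\nu_i(t)\|\le C\Big(1+\max_{[0,t]}\|\omega_i\|\Big)^4\,\frac{h^\alpha+\delta h^{-3}}\varepsilon,
\end{equation}
where $h$ and $\varepsilon$ belong to the preceding frame. Since $\Gamma_i\succ0$, we have $\nu^\top\sat(\Gamma_i\nu)\ge c\|\nu\|\min\{\|\nu\|,1\}$. Taking the inner product of \eqref{eq:nu} with $\nu_i$ therefore gives, almost everywhere,
\begin{equation}\label{eq:z}
\dot z_i\le-c_0\min\{z_i,1\}+C_0\big(L_n^{-2}\|\xi_{i,n}\|+\|d_i\|\big),
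\end{equation}
where $c_0,C_0>0$ depend only on $u$ and the inertias.

Let $D_n$ be the supremum of the left-hand side of \eqref{eq:d} over stage $n$ and over all agents. Let $\Omega_{i,n}$ be the supremum of $\|\omega_i\|$ over stage $n$. Define
\[
X_{i,n}:=R_i(t_n)^\top R_{p(i)}(t_n),\qquad\theta_{i,n}:=\dist(I_3,X_{i,n}),\qquad\phi_{i,n}:=\dist(\hat X_{i,n},X_{i,n}).
\]
For an agent without a parent, $\theta_{i,n}=\phi_{i,n}=0$. For use in Section~\ref{sec:leader}, we also allow the parent of agent~1 to be a reference of constant attitude. If a parent is absent or is such a reference, the quantities $\Omega_{p(i),n}$ and $V_{p(i),n}$ below are zero.

\begin{lemma}\label{lem:stage}
Let Assumptions~\ref{as:smooth}--\ref{as:graph} hold. There are positive constants $L_*,A,c,C$, depending only on $u,m,T,\mu$ and the inertias, and $h_*>0$, depending also on $M$, with the following property. Put $V_{i,n}:=\theta_{i,n}+4\phi_{i,n}+Az_i(t_n)$, and suppose that, for all $n\ge n_0$,
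\begin{equation}\label{eq:hyp}
L_n\ge L_*,\qquad L_{n+1}\le2L_n,\qquad h_n\le h_*,\qquad D_n\le L_n^{-2}.
\end{equation}
Then there is $n_1\ge n_0$ such that, for all $i\in\mathcal V$ and $n\ge n_1$,
\begin{align}
\Omega_{i,n}&\le C(V_{i,n}+D_n),\label{eq:Om}\\
V_{i,n+1}&\le\Big(1-\frac c{L_n}\Big)V_{i,n}+CL_n\big(V_{p(i),n}+D_n\big).\label{eq:V}
\end{align}
If $L_n$ is constant, $n_1-n_0$ is bounded in terms of upper bounds on $L_n$ and $\max_iz_i(t_{n_0})$.
\end{lemma}
\begin{proof}
We enlarge $L_*\ge1$ finitely many times. None of the other constants depends on $L_*$.

\emph{Step 1: The rates become small.} Put $K:=C_0(\pi+1)/c_0$, and require $9KL_*^{-2}\le\frac12$ and $e^{-c_0L_*}\le\frac18$. In any stage $n\ge n_0$, \eqref{eq:z} gives
\[
\dot z_i\le-c_0\min\{z_i,1\}+c_0KL_n^{-2}.
\]
Hence $z_i$ decreases at a rate of at least $c_0/2$ while $z_i\ge1$, and afterwards remains in $[0,1]$. From then on, $\zeta_n:=L_n^2z_i(t_n)$ satisfies $\zeta_{n+1}\le\frac12\zeta_n+4K$. Thus there is $n_1$, bounded as claimed, such that $\zeta_n\le9K$ for all agents and all $n\ge n_1$. The differential inequality then gives $z_i\le9KL_n^{-2}$ throughout stage $n$.

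Fix $i$ and $n\ge n_1$ and drop these indices. Write $z:=z_i(t_n)$ and $\Omega_p:=\Omega_{p(i),n}$, and let a superscript $+$ denote the value at $n+1$. We have shown that
\begin{equation}\label{eq:small}
\Omega+D\le CL^{-2}.
\end{equation}
Put $q:=L^{-2}(\theta+\phi)+D$. Since $\|\xi\|\le\theta+\phi$, integration of \eqref{eq:z} gives
\begin{equation}\label{eq:zplus}
\Omega\le C(z+q),\qquad z^+\le e^{-c_0L}z+Cq .
\end{equation}

\emph{Step 2: The relative attitude estimate.} Suppose that agent $i$ has a parent. Let
\[
H:=\sum_{t\in\mathcal T_n}he^{t-t_{n+1}}\sum_\ell a_\ell(t)a_\ell(t)^\top .
\]
For a unit vector $x$, the function $F:=\sum_\ell\|x\times a_\ell\|^2$ is $2mM$-Lipschitz, and $x^\top(\tr(H)I_3-H)x=\sum_{t\in\mathcal T_n}he^{t-t_{n+1}}F(t)$. Require $L_*\ge T$, and keep only the sampling intervals that meet $[t_{n+1}-T,t_{n+1})$. By Assumption~\ref{as:pe}, the sum is at least
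\[
e^{-T-1}\big(\mu-2mM(T+1)h\big)\ge\tfrac12e^{-T-1}\mu,
\]
provided that $h_*$ is small enough. Next, for $t\in\mathcal T_n$,
\[
\|y_i^\ell(t)-R_i(t_{n+1})^\top a_\ell(t)\|\le\delta+(t_{n+1}-t)\Omega,
\]
and the same holds for the parent with $\Omega_p$. Both $\sum_{j\ge1}he^{-jh}$ and $\sum_{j\ge1}jh^2e^{-jh}$ are at most $1$. Therefore
\[
\|B^+-R_i(t_{n+1})^\top HR_{p(i)}(t_{n+1})\|_F\le3m(\Omega+\Omega_p+\delta),
\]
and Lemma~\ref{lem:wahba} gives
\begin{equation}\label{eq:phiplus}
\phi^+\le C(\Omega+\Omega_p+D).
\end{equation}

\emph{Step 3: The rotation during one stage.} By \eqref{eq:small}, the saturation in \eqref{eq:nu} is inactive if $L_*$ is large. Integrate \eqref{eq:nu} over the stage and use $\|\nu\|\le\Omega+D$. With $\bar\xi:=\Gamma^{-1}\xi/L$ and $\psi:=\int_{t_n}^{t_{n+1}}\omega\,dt$, this yields
\[
\|\psi-\bar\xi\|\le C\big(\Omega+L(\Omega+D)^2+LD\big)\le C(\Omega+LD).
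\]
Let $S:=R_i(t_n)^\top R_i(t_{n+1})$. Each of $S$ and $\exp\psi^\times$ differs from $I_3+\psi^\times$ by at most $(L\Omega)^2/2$ in norm, and $(L\Omega)^2\le C\Omega$ by \eqref{eq:small}. Hence \eqref{eq:metric} gives $\dist(S,\exp\bar\xi^\times)\le C(\Omega+LD)$.

The corresponding rotation $S_p$ of the parent has angle at most $L\Omega_p$, and $X^+=S^\top XS_p$. Apply the triangle inequality along the points $S$, $\exp\bar\xi^\times$, $\hat X=\exp\xi^\times$, $X$, $XS_p$ to obtain
\[
\theta^+\le C(\Omega+LD)+\|\xi-\bar\xi\|+\phi+L\Omega_p .
\]
Let $\Lambda:=\max_j\|\Gamma_j\|$ and require $L_*\ge\max_j\|\Gamma_j^{-1}\|$. Then $\|\xi-\bar\xi\|\le(1-\frac1{\Lambda L})\|\xi\|$, so that
\begin{equation}\label{eq:thetaplus}
\theta^+\le\Big(1-\frac1{\Lambda L}\Big)\theta+2\phi+C(\Omega+LD)+L\Omega_p .
\end{equation}
For an agent without a parent, \eqref{eq:phiplus} and \eqref{eq:thetaplus} hold trivially.

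\emph{Step 4: Combination.} By \eqref{eq:zplus}--\eqref{eq:thetaplus}, there is $C_1\ge1$ such that
\begin{align*}
\theta^+&\le\big(1-\tfrac1{\Lambda L}\big)\theta+2\phi+C_1(z+q)+C_1L(D+\Omega_p),\\
\phi^+&\le C_1(z+q+\Omega_p),\qquad z^+\le\tfrac18z+C_1q .
\end{align*}
Take $A:=20C_1$. Then \eqref{eq:Om} follows from \eqref{eq:zplus}, and
\[
V^+\le\big(1-\tfrac1{\Lambda L}\big)\theta+2\phi+\tfrac A2z+C_2L^{-2}(\theta+\phi)+C_2L(D+\Omega_p)
\]
for some constant $C_2$. Choose $L_*$ so that $C_2L^{-2}\le\frac1{2\Lambda L}\le\frac14$ for $L\ge L_*$. The first four terms then add up to at most $(1-\frac1{2\Lambda L})V$. Applying \eqref{eq:Om} to the parent proves \eqref{eq:V}.
\end{proof}

\begin{theorem}\label{th:leaderless}
Let Assumptions~\ref{as:smooth}--\ref{as:graph} hold and let $\delta=0$. Apply \eqref{eq:law} with $\xi_{1,n}=0$, $h_n=2^{-n}/12$ and $\varepsilon_n=u/(2n)$. For every initial condition, the following statements hold.
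\begin{enumerate}
\item[(i)] If $L_n=\lceil\ln(n+1)\rceil$, there are $R_\infty\in SO(3)$ and $C,c>0$ such that
\[
\|\omega_i(t)\|+\dist(R_i(t),R_\infty)\le C\exp\Big(-\frac{ct}{\ln^2(t+2)}\Big),\qquad i\in\mathcal V,\quad t\ge0 .
\]
\item[(ii)] If $L_n$ is a constant integer not smaller than $L_*$, the same holds with the bound $Ce^{-ct}$.
\end{enumerate}
In both cases $\tau_i(t)\to0$, and $C$ may depend on the initial condition. The law in (i) depends on none of $N$, $J_i$, $M$, $\alpha$, $T$ and $\mu$.
\end{theorem}
\begin{proof}
The gyroscopic term in \eqref{eq:dyn} is orthogonal to $J_i\omega_i$, so $\|J_i\omega_i(t)\|\le\|J_i\omega_i(0)\|+ut$. Each stage has finitely many switches, and hence solutions exist for all time. Since $t_{n+1}\le Cn^2$, \eqref{eq:d} gives
\begin{equation}\label{eq:Dn}
D_n\le Cn^92^{-\alpha n},\qquad n\ge2 .
\end{equation}
Thus \eqref{eq:hyp} holds for all large $n$, and Lemma~\ref{lem:stage} applies.

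Put $\sigma_n:=\sum_{k<n}1/L_k$. In both cases $\sigma_n\le n$ and $\sigma_n/\ln n\to\infty$. Call a sequence \emph{fast} if it is $O(e^{-c'\sigma_n})$ for some $c'>0$. The sequence $D_n$ is fast. Sums of two fast sequences, polynomial multiples of a fast sequence, and its tail sums are again fast.

Suppose that $V_{p(i),n}$ is fast. The last term in \eqref{eq:V} is then $O(e^{-c'\sigma_n})$ for some $c'>0$. Iterating \eqref{eq:V} gives
\[
V_{i,n}\le Ce^{-c\sigma_n}+C\sum_{k=n_1}^{n-1}e^{-c(\sigma_n-\sigma_{k+1})}e^{-c'\sigma_k}\le Cn\,e^{-\min\{c,c'\}\sigma_n},
\]
so $V_{i,n}$ is fast. Since $V_{p(1),n}=0$, induction along the tree shows that every $V_{i,n}$ is fast. By \eqref{eq:Om}, so is every $\Omega_{i,n}$.

The angle traveled by agent $i$ after time $t_n$ is at most $\sum_{k\ge n}L_k\Omega_{i,k}$, which is fast. Hence each $R_i(t)$ converges, and the limits coincide because $\theta_{i,n}\to0$. It follows that $\|\omega_i(t)\|+\dist(R_i(t),R_\infty)\le Ce^{-c\sigma_n}$ in stage $n$. For $t$ in that stage, $n-1\le t\le nL_n$, and so
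\[
\sigma_n\ge\frac{n-1}{L_n}\ge\frac t{L_n^2}-1 .
\]
This proves (ii). It also proves (i), where $L_n\le1+\ln(t+2)$. Finally, $\xi_{i,n}\to0$, $\varepsilon_n\to0$, and $\hat g_i\to0$ by Lemma~\ref{lem:gyro}. Hence $\tau_i(t)\to0$.
\end{proof}

\section{Velocity-free Leader--Follower Attitude Synchronization}\label{sec:leader}
For Problem~2, agent~1 treats the reference as its parent. We set $p(1):=0$, and agent~1 computes $\xi_{1,n}$ from \eqref{eq:B} with the signals $y_0^\ell$. The other agents are unchanged.

\begin{theorem}\label{th:leader}
Let Assumptions~\ref{as:smooth}--\ref{as:graph} hold and let $\delta=0$. With this modification and either schedule of Theorem~\ref{th:leaderless}, the conclusions of that theorem hold for every initial condition, with $R_\infty=R_d$.
\end{theorem}
\begin{proof}
The estimate \eqref{eq:Dn} does not involve the vectors $\xi_{i,n}$, and Lemma~\ref{lem:stage} covers a parent of constant attitude, with $V_{0,n}=0$. The preceding proof therefore applies. In addition, it gives $\dist(R_1(t_n),R_d)=\theta_{1,n}\to0$, which identifies the limit.
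\end{proof}

\section{Accuracy Under Sampling and Noise}
We now keep the sampling period fixed and allow measurement noise.

\begin{theorem}\label{th:fixed}
Let Assumptions~\ref{as:smooth}--\ref{as:graph} hold. Apply either of the two laws with $h_n=h\le1/12$, $\varepsilon_n=u/2$ and $L_n=L$, where $L\in[L_*,L_*+1]$ is a multiple of $12h$. For every $W>0$, there are $E_0,C,c>0$ with the following property. If $E:=h^\alpha+\delta h^{-3}\le E_0$ and $\max_i\|\omega_i(0)\|\le W$, then, for arbitrary initial attitudes,
\begin{equation}\label{eq:iss}
\|\omega_i(t)\|+\dist(R_i(t),R_j(t))\le C\big(e^{-ct}+E\big),\qquad i,j\in\mathcal V,\quad t\ge0 .
\end{equation}
In the leader--follower case, $j=0$ is also allowed. The constants depend only on $W,N,u,m,M,\alpha,T,\mu$ and the inertias.
\end{theorem}
\begin{proof}
The first frame lasts at most one unit of time. On it, $z_i\le Z$ for some $Z\ge1$ that depends only on $W$, $u$ and the inertias. After the first frame, and as long as $z_i\le Z+1$, the left-hand side of \eqref{eq:d} is at most $CE$. Choose $E_0$ so small that $CE_0\le(L_*+1)^{-2}$ and $h\le h_*$. As in Step~1 of the proof of Lemma~\ref{lem:stage}, \eqref{eq:z} then gives $\dot z_i\le-c_0/2$ wherever $z_i\ge1$. Hence $z_i\le Z$ for all time, and $D_n\le CE$ for $n\ge2$.

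Lemma~\ref{lem:stage} now applies with $n_0=2$, and both $n_1$ and $V_{i,n_1}$ are uniformly bounded. Induction along the tree in \eqref{eq:V} gives $V_{i,n}\le C(e^{-cn}+E)$. By \eqref{eq:Om}, the same bound holds for $\Omega_{i,n}$. In stage $n$,
\[
\dist(R_i(t),R_{p(i)}(t))\le\theta_{i,n}+L(\Omega_{i,n}+\Omega_{p(i),n}).
\]
Summing along the tree proves \eqref{eq:iss} for $t\ge t_{n_1}$. Earlier times are covered by enlarging $C$.
\end{proof}

Suppose that samples must be at least $h_0$ apart, with $h_0$ and $\delta$ small and not both zero. The choice $h=\max\{h_0,\delta^{1/(3+\alpha)}\}$ gives a residual error of order
\begin{equation}\label{eq:order}
h_0^\alpha+\delta^{\alpha/(3+\alpha)} .
\end{equation}
For references with four bounded derivatives, this is $h_0+\delta^{1/4}$.

We next show that \eqref{eq:order} is optimal for a single spherical body. A \emph{controller} is any deterministic causal rule that produces a measurable torque with $\|\tau\|\le u$ from the measurements \eqref{eq:meas}, and for which the closed loop has unique solutions. It may know the inertia and all the constants, and it may choose its sampling instants, provided that they are at least $h_0$ apart. For $h_0=0$, continuous measurements are allowed. We also consider $\alpha=0$ in Assumption~\ref{as:smooth}. This means that $\dot a_\ell$ and $\ddot a_\ell$ are bounded by $M$ and $\ddot a_\ell$ is $M$-Lipschitz, with no further condition.

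\begin{theorem}\label{th:lower}
Let $N=1$, $J=I_3$ and $\alpha,h_0,\delta\in[0,1]$. Suppose that some reference $(a^\circ_\ell)$ satisfies Assumptions~\ref{as:smooth}--\ref{as:pe} with $(1,M/2,2\mu)$ in place of $(\alpha,M,\mu)$. Consider a controller that ensures
\[
\limsup_{t\to\infty}\|\omega(t)\|\le r<\infty
\]
for all references satisfying Assumptions~\ref{as:smooth}--\ref{as:pe}, all noises bounded by $\delta$, and all initial states with $\|\omega(0)\|\le1$. Let $(R,\omega,\tau)$ be its noise-free response to $(a^\circ_\ell)$ from rest, and let $W\ge\sup_t\|\omega(t)\|$. There is $c>0$, depending only on $u,W,m,M,T,\mu$, such that the following statements hold.
\begin{enumerate}
\item[(i)] If $\alpha=0$, then $r\ge c$, even when $h_0=\delta=0$.
\item[(ii)] If $\alpha>0$, then $r\ge c\,\big(h_0^\alpha+\delta^{\alpha/(3+\alpha)}\big)$.
\item[(iii)] If $\alpha>0$ and $\tau$ is uniformly $\alpha$-H\"older on $[0,\infty)$, then $r>0$, even when $h_0=\delta=0$.
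\end{enumerate}
\end{theorem}
\begin{proof}
Let $v\in\mathbb R^3$ with $\|v\|\le1$, and define $G(t)\in SO(3)$ by $\dot G=G(Rv)^\times$ and $G(0)=I_3$. Since $J=I_3$, the pair
\[
\tilde R:=GR,\qquad\tilde\omega:=\omega+v
\]
solves \eqref{eq:dyn} with the same torque $\tau$. Suppose that some admissible reference and noise make this motion produce the same samples as the original one. By causality and uniqueness, it is then a closed-loop solution. Both $\omega$ and $\omega+v$ are ultimately bounded by $r$, so
\begin{equation}\label{eq:two}
r\ge\|v\|/2 .
\end{equation}
We construct such a reference in the form $\tilde a_\ell=Qa_\ell^\circ$ with $Q(t)\in SO(3)$. Note that
\begin{equation}\label{eq:mismatch}
\|\tilde R^\top\tilde a_\ell-R^\top a_\ell^\circ\|\le\|Q-G\|.
\end{equation}
In each case we shall have $\|\dot Q\|\le C\|v\|$. Freezing $Q$ on $[t,t+T]$ then shows that the integral in Assumption~\ref{as:pe} is at least $2\mu-C\|v\|$. Thus that assumption holds for small $v$.

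The first two derivatives of $Rv$ are $R(\omega\times v)$ and $R(\omega\times(\omega\times v)+\tau\times v)$. Hence $\ddot G$ is Lipschitz and, almost everywhere,
\begin{equation}\label{eq:G}
\|G^{(k)}\|\le C\|v\|,\qquad k=1,2,3 .
\end{equation}
For (i), take $Q=G$. By \eqref{eq:G} and the Leibniz rule, $\tilde a_\ell$ is admissible when $\|v\|$ is a small constant. The two measurements agree exactly, and \eqref{eq:two} applies. Under the hypothesis of (iii), $G^{(3)}$ is also $\alpha$-H\"older, with a constant proportional to $\|v\|$. The same choice of $Q$ therefore works for some $v\ne0$.

For (ii), fix a smooth function $\chi$ supported in $(0,1)$, with $\int\chi=1$ and $\int s\chi(s)\,ds=\int s^2\chi(s)\,ds=0$. For $\rho\in(0,1]$, put $F(t):=\int_0^1\chi(s)G(t+\rho s)\,ds$. Taylor's formula, \eqref{eq:G} and one integration by parts give
\begin{equation}\label{eq:F}
\|F-G\|\le C\|v\|\rho^3,\qquad\|F^{(k)}\|\le C\|v\|\quad(k=1,2,3),\qquad\|F^{(4)}\|\le C\|v\|/\rho .
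\end{equation}
The orthogonal polar factor is a smooth function of a matrix near $SO(3)$, and it is the identity map on $SO(3)$. For small $v$, the polar factor $Q$ of $F$ therefore satisfies \eqref{eq:F} as well. In particular,
\[
\|Q^{(3)}(t)-Q^{(3)}(s)\|\le C\|v\|\min\{1,|t-s|/\rho\}\le C\|v\|\rho^{-\alpha}|t-s|^\alpha .
\]
By the Leibniz rule, $\tilde a_\ell$ satisfies Assumption~\ref{as:smooth} with the constant $M/2+C\|v\|\rho^{-\alpha}$. It is thus admissible for $\|v\|=c_1\rho^\alpha$, where $c_1>0$ is small and independent of $\rho$.

If $\delta>0$, take $\rho=\delta^{1/(3+\alpha)}$. The mismatch \eqref{eq:mismatch} is at most $Cc_1\delta$, which is at most $\delta$ for small $c_1$, so an admissible noise cancels it. Then \eqref{eq:two} gives $r\ge\frac12c_1\delta^{\alpha/(3+\alpha)}$.

If $h_0>0$, take $\rho=h_0$, and let $s_k$ be the sampling instants of the original response. Before taking the polar factor, replace $F$ by
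\[
F(t)+\sum_k\beta\Big(\frac{t-s_k}{h_0}\Big)\big(G(s_k)-F(s_k)\big),
\]
where $\beta$ is smooth, is supported in $(-\frac12,\frac12)$, and satisfies $\beta(0)=1$. The added terms have disjoint supports, and their derivatives of order $j\le4$ are bounded by $C\|v\|h_0^{3-j}$. Thus \eqref{eq:F} still holds, and now $Q(s_k)=G(s_k)$ for every $k$. The samples agree without noise, so $r\ge\frac12c_1h_0^\alpha$. Averaging the two lower bounds proves (ii).
\end{proof}

\begin{remark}
The law of Theorem~\ref{th:fixed} keeps $W$ bounded uniformly in $h_0$ and $\delta$, so the upper and lower bounds match in order. Statements (ii) and (iii) explain the increasing sampling rate and the irregular torque in Theorem~\ref{th:leaderless}. In particular, (iii) rules out smooth auxiliary systems with bounded states, since these produce Lipschitz torques. Theorem~\ref{th:lower} applies to every network in which some spherical agent receives no data from other sources, as is the case for the root in Section~\ref{sec:leaderless}. It makes no claim about schemes in which all agents receive such data.
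\end{remark}

\section{Conclusion}
Nonplanar rigid bodies that share a clock and communicate along a rooted tree can synchronize at inertial rest without gyros, inertia models or fixed reference directions. One smooth, persistently exciting direction with unknown motion suffices, because the response to a square-wave torque reveals the inertial rate of each body. Convergence is global with noise-free samples taken at an increasing rate. With limited sampling and noise, the residual error has the order \eqref{eq:order}, which is optimal for an isolated spherical body. The results are analytical, and the constants have not been optimized. Actuator dynamics, flexible modes, and the accuracy attainable when all agents exchange data remain to be studied.

\end{document}
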